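\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\mc}{\mathcal}

\title{\LARGE\bf Internally Stabilizing Output Feedback Synthesis for\\ Nondegenerate Negative Imaginary Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when an internally stabilizing output feedback controller can make a closed-loop system negative imaginary (NI) and nondegenerate, meaning that the NI inequality is strict at some frequency. The plant is linear, and its only feedthrough is from the disturbance to the measurement. Nothing is assumed about ranks, relative degrees, minimality or zeros. The test consists of two linear matrix inequalities, a coupling inequality whose kernel must equal a subspace computed from the plant, and a condition on the plant alone. It also decides the strictly NI problem, gives every attainable dc gain, and yields a controller of at most the plant order. Three examples illustrate the result.
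\end{abstract}

\section{Introduction}

Negative imaginary (NI) systems arise as models of flexible structures with collocated force actuators and position sensors \cite{LP08,PL10}. A stable, strictly proper NI system in positive feedback with a strictly negative imaginary (SNI) uncertainty $\Delta(s)$, $\Delta(\infty)\ge0$, is internally stable exactly when the dc loop gain has all its eigenvalues below one \cite{LP08}. Converse results appear in \cite{KZL}. To use this theory for design, a controller must do three things: stabilize the nominal plant, make the closed loop NI, and keep its dc gain small enough.

For state feedback, there are designs based on linear matrix inequalities (LMIs) \cite{PL10} and on algebraic Riccati equations (AREs) \cite{Mab15,DPL20}. State feedback equivalence to an NI system is characterized in \cite{SPV}. The ARE designs need relative degree one, which excludes force-to-position models. The paper \cite{DP23} avoids this by augmenting the plant and leaves output feedback for future work.

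For output feedback, \cite{Song10} recasts the problem in bounded real form. Sufficient conditions are given in \cite{XLP16,SL19}, and designs for subclasses of SNI closed loops in \cite{SLP18,KBL19}. Closest to our work is the theorem of Dannatt and Petersen \cite{DP19}, stated under assumptions A1--A4 below. It produces an NI closed loop from solutions $P,Z\ge0$ of two AREs with $\rho(ZP)<1$. In the other direction, it derives $P,Z>0$ and $\rho(ZP)\le1$ from a minimal SNI closed loop, and leaves the non-strict case open. These two statements are not converses. Moreover, the first does not give internal stability: $P=Z=0$ meets its conditions for every plant satisfying A1--A4.

We give one set of conditions that is necessary and sufficient for an internally stable, nondegenerate NI closed loop with a prescribed dc gain. None of A1--A4 is assumed, nor is minimality. Nondegeneracy is automatic for SNI closed loops and in the setting of \cite{DP19}, so the non-strict case of \cite{DP19} is settled for internally stable loops. Neither $\rho(ZP)<1$ nor $\rho(ZP)\le1$ turns out to be the exact coupling condition. The eigenspace of $ZP$ at the eigenvalue one must match a subspace $\mc N$ determined by the plant. A controller of order $n-\dim\mc N$ then exists, where $n$ is the plant order. Under A2 and A3, and without imaginary-axis zeros, the test and the infimal dc gain reduce to two Lyapunov equations.

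The pattern of two inequalities and a coupling condition comes from $H_\infty$ control \cite{GA94,IS94}, where arbitrary zeros are treated in \cite{Sch92}. Those results concern strict inequalities, while the NI inequality is never strict at zero frequency. We use the non-strict projection lemma \cite{Mei24}, keeping track of kernels. The construction of $\mc N$ is related to facial reduction of $H_\infty$ LMIs \cite{WES19}, and we borrow from Hautus \cite{Hau80} the description of subspaces by rational functions. All proofs are collected in the appendix.

\section{Notation}

State space and LMI matrices are real, while vectors may be complex. A subspace is real if it is closed under conjugation. We write $(x,p)$ for a stacked column vector, $x^*$ for the conjugate transpose, and $\rho(\cdot)$ for the spectral radius. A \emph{form} is a Hermitian form, and its kernel is that of a matrix representing it. A nonnegative form vanishes exactly on its kernel. Empty matrices are allowed.

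\section{Preliminaries}

\begin{definition}[NI, SNI and Nondegenerate]
Let $G(s)$ be square, real rational and proper, with no poles in $\re s\ge0$. For $\omega\in\mathbb R$ put
\[
\Phi(\omega)=j\omega\big(G(j\omega)-G(j\omega)^*\big).
\]
Then $G$ is NI if $\Phi(\omega)\ge0$ for all $\omega$, and SNI if $\Phi(\omega)>0$ for all $\omega\ne0$ \cite{LP08}. We call an NI system \emph{nondegenerate} if $\Phi(\omega)>0$ for some $\omega$, and hence for all but finitely many.
\end{definition}

Every nonzero, stable, strictly proper scalar NI system is nondegenerate.

We need three lemmas. The first is a positive real lemma without minimality; see \cite{FP02} for related results.

\begin{lemma}[Regular Storage]\label{lem:storage}
Let $A$ be Hurwitz and let $\Psi(s)=C(sI-A)^{-1}B+D$ be square. Suppose $\Psi(j\omega)+\Psi(j\omega)^*\ge0$ for all $\omega$, with strict inequality for some $\omega$. Then there is $\Sigma>0$ such that the form
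\begin{equation}\label{eq:kyp}
2\re\big[w^*(C\xi+Dw)-\xi^*\Sigma(A\xi+Bw)\big]
\end{equation}
is nonnegative and its kernel contains no nonzero $(\xi,w)$ with $A\xi+Bw=\lambda\xi$, $\re\lambda\neq0$. We call such a $\Sigma$ \emph{regular}.
\end{lemma}

The existence part of the next lemma is in \cite{Mei24}. We prove it in order to identify the kernel.

\begin{lemma}[Projection]\label{lem:proj}
Let $Q$ be a real form and $U,V$ real linear maps on the same space. Suppose the restrictions of $Q$ to $\ker U$ and $\ker V$ are nonnegative, with kernels $\mc K_U$ and $\mc K_V$, and that $\mc K_U\cap\mc K_V\subset\ker Q$. Then there is a real $\Theta$ for which
$Q(\theta)+2\re(U\theta)^*\Theta V\theta$
is nonnegative with kernel $\mc K_U+\mc K_V$.
\end{lemma}

\begin{lemma}[Enlarging a Storage]\label{lem:enlarge}
Let $d$ be a real nonnegative form with kernel $\mc K$. Let $a,b$ be real linear maps from its domain to $\mathbb C^n$, with $b-\lambda a$ injective on $\mc K$ whenever $\re\lambda\ne0$. Let $\mc L$ be the space of constant vectors that can be written as $(sa-b)f(s)$, where $f$ is a $\mc K$-valued rational function, possibly improper, with all finite poles on the imaginary axis.
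\begin{enumerate}
\item If $\theta\in\mc K$, and $a\theta\in\mc L$ or $(b-\lambda a)\theta\in\mc L$ for some $\lambda\in\mathbb C$, then $a\theta,b\theta\in\mc L$.
\item For either sign, there is a real $\Xi\ge0$ with $\ker\Xi=\mc L$ such that $d(\theta)\pm2\re(a\theta)^*\Xi\, b\theta\ge0$ for all $\theta$.
\end{enumerate}
\end{lemma}

\section{State feedback, output injection and coupling}

Consider the plant
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=Ax+B_1w+B_2u,\\
z&=C_1x,\qquad y=C_2x+D_{21}w,
\end{aligned}
\end{equation}
with $x\in\mathbb R^n$ and $w,z\in\mathbb R^m$. The controller
\[
\dot x_k=A_kx_k+B_ky,\qquad u=C_kx_k+D_ky
\]
gives $G_{cl}(s)=C_c(sI-A_c)^{-1}B_c$, where
\begin{gather*}
A_c=\begin{bmatrix}A+B_2D_kC_2&B_2C_k\\B_kC_2&A_k\end{bmatrix},\\
B_c=\begin{bmatrix}B_1+B_2D_kD_{21}\\B_kD_{21}\end{bmatrix},\qquad C_c=\begin{bmatrix}C_1&0\end{bmatrix}.
\end{gather*}
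From now on $\Phi$ refers to $G_{cl}$. A controller is \emph{stabilizing} if $A_c$ is Hurwitz. It is \emph{admissible} if, in addition, $G_{cl}$ is NI and nondegenerate.

The assumptions of \cite{DP19}, which we use only where stated, are:
\begin{enumerate}[{A}1.]
\item stabilizability of $(A,B_2)$ and detectability of $(C_2,A)$;
\item invertibility of $C_1B_2$;
\item invertibility of $D_{21}$;
\item positive definiteness of $R=C_1B_1+B_1^TC_1^T$.
\end{enumerate}

\subsection{The two inequalities}

For $x,p\in\mathbb C^n$ and $w\in\mathbb C^m$, abbreviate
\[
x'=Ax+B_1w,\qquad q=C_1^Tw-p,\qquad p'=A^Tq,
\]
and let
\begin{align*}
\mc U&=\{(p,w):B_2^Tq=0\},\\
\mc V&=\{(x,w):C_2x+D_{21}w=0\}.
\end{align*}
The controller has no effect on these subspaces:
\begin{equation}\label{eq:blind}
\begin{aligned}
A_c^T(q,0)=(p',0),\quad B_c^T(q,0)&=B_1^Tq&&\text{on }\mc U,\\
A_c(x,0)+B_cw&=(x',0)&&\text{on }\mc V.
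\end{aligned}
\end{equation}
For symmetric $Y$ and $X$, define forms on $\mc U$ and $\mc V$ by
\begin{align*}
e_Y(p,w)&=\beta+2\re p^*Yp',&\beta&=2\re w^*B_1^Tq,\\
d_X(x,w)&=\alpha-2\re x^*Xx',&\alpha&=2\re w^*C_1x'.
\end{align*}
Let the columns of $N_u$ and $N_y$ span $\ker B_2^T$ and $\mc V$.

\begin{lemma}[LMI and Riccati Forms]\label{lem:lmi}
We have $e_Y\ge0$ if and only if
\begin{equation}\label{eq:a}
\begin{aligned}
N_u^T(AY+YA^T)N_u&\le0,\\
N_u^T(B_1+AYC_1^T)&=0,
\end{aligned}
\end{equation}
and $d_X\ge0$ if and only if
\begin{equation}\label{eq:b}
N_y^T\begin{bmatrix}XA+A^TX&XB_1-A^TC_1^T\\B_1^TX-C_1A&-R\end{bmatrix}N_y\le0.
\end{equation}
Suppose A4 holds, $P=Y^{-1}>0$ and $Z=X^{-1}>0$. Then \eqref{eq:a} and \eqref{eq:b} are equivalent, respectively, to the existence of $F$ and $L$ with
\begin{align}
P\tilde A+\tilde A^TP+\tilde Q^TR^{-1}\tilde Q&\le0,\label{eq:RP}\\
\bar AZ+Z\bar A^T+\bar QR^{-1}\bar Q^T&\le0,\label{eq:SZ}
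\end{align}
where $\tilde A=A+B_2F$, $\tilde Q=C_1\tilde A-B_1^TP$, $\bar A=A+LC_2$ and $\bar Q=B_1+LD_{21}-ZA^TC_1^T$.
\end{lemma}

\begin{remark}
With equality, \eqref{eq:RP} and \eqref{eq:SZ} are the AREs of \cite{DP19}. Under A2--A4 they are always solved by $P=Z=0$, $F=-(C_1B_2)^{-1}C_1A$ and $L=-B_1D_{21}^{-1}$.
\end{remark}

\begin{definition}[Critical Frequencies]
The set $\Omega$ consists of those $\omega\in\mathbb R$ for which there is a nonzero $(x,w)\in\mc V$ with $x'=j\omega x$ and $\alpha\le0$, or a nonzero $(p,w)\in\mc U$ with $p'=j\omega p$ and $\beta\le0$.
\end{definition}

This semialgebraic set always contains $0$, as the choice $p=C_1^Tw$ shows. Under A2 and A3, a nonzero $\omega$ can be critical only if $j\omega$ is an invariant zero of the channel $u\to z$ or $w\to y$.

\begin{lemma}\label{lem:crit}
No stabilizing controller gives $\Phi(\omega)>0$ at a frequency $\omega\in\Omega$.
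\end{lemma}

\subsection{The coupling subspace}

Let $\mc Z$ be the space of all $\zeta=(x,p,w)$ with $(x,w)\in\mc V$ and $(p,w)\in\mc U$. On $\mc Z$ define
\[
E\zeta=(x,p),\quad H\zeta=(x',p'),\quad \delta\zeta=C_1x'+B_1^Tq.
\]
Put $H_\omega=H-j\omega E$ for real $\omega$, and $H_\infty=E$. Also put
\begin{align*}
\ell_\omega(\zeta)&=\alpha+\beta+2\re\big[p^*(x'-j\omega x)-x^*(p'-j\omega p)\big],\\
\ell_\infty(\zeta)&=4\re q^*x'.
\end{align*}
These forms depend only on the plant. To see their role, let
\[
\mc C(X,Y)=\begin{bmatrix}X&-I\\-I&Y\end{bmatrix}.
\]
Its kernel is $\{(x,p):Xx=p,\ Yp=x\}$. Substitution gives, for $\omega\in\mathbb R\cup\{\infty\}$,
\begin{multline}\label{eq:key}
H_\omega\zeta\in\ker\mc C(X,Y)\\
\Longrightarrow\quad \ell_\omega(\zeta)=d_X(x,w)+e_Y(p,w).
\end{multline}

\begin{definition}[Coupling Subspace]
A subspace $\mc S\subset\mathbb C^{2n}$ is \emph{saturated} if, for all $\omega\in\Omega\cup\{\infty\}$ and $\zeta\in\mc Z$,
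\begin{equation}\label{eq:sat}
H_\omega\zeta\in\mc S,\ \ \ell_\omega(\zeta)=0\quad\Longrightarrow\quad E\zeta,H\zeta\in\mc S.
\end{equation}
Intersections of saturated subspaces are saturated. We denote the smallest one by $\mc N$, and set
\[
\mc G=\{\zeta\in\mc Z:E\zeta\in\mc N,\ \ell_\infty(\zeta)=0\}.
\]
\end{definition}

To construct $\mc N$, start from $\mc S=\{0\}$. While some $\zeta$ violates \eqref{eq:sat}, adjoin $E\zeta$ and $H\zeta$ to $\mc S$. Each step stays inside $\mc N$ and raises the dimension by exactly one, so the process ends after $\dim\mc N$ steps.

\section{Negative imaginary dynamic output feedback}

\begin{theorem}\label{thm:main}
For any plant \eqref{eq:plant} and any $\Gamma\in\mathbb R^{m\times m}$, an admissible controller with $G_{cl}(0)=\Gamma$ exists if and only if there are symmetric $X,Y$ with $C_1YC_1^T=\Gamma$ such that:
\begin{enumerate}[(a)]
\item $Y$ satisfies \eqref{eq:a};
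\item $X$ satisfies \eqref{eq:b};
\item $\mc C(X,Y)\ge0$ and $\ker\mc C(X,Y)=\mc N$;
\item $\Omega$ is finite and $\delta$ vanishes on $\mc G$.
\end{enumerate}
In that case there is such a controller of order $n-\dim\mc N$ with $\Phi(\omega)>0$ for every $\omega\notin\Omega$. Under A4 it can also be taken strictly proper.
\end{theorem}

Condition (d) involves only the plant. Condition (c) is a linear equation on $\mc N$ together with a strict LMI on $\mc N^\perp$. Once $\Omega$ and $\mc N$ are known, the search over controllers of all orders is therefore one convex feasibility problem.

\begin{corollary}\label{cor:sni}
A stabilizing controller making $G_{cl}$ SNI exists if and only if (a)--(d) can be met and $\Omega=\{0\}$.
\end{corollary}

The next statement is the exact counterpart of the theorem of \cite{DP19}.

\begin{corollary}\label{cor:ric}
Assume A4. A strictly proper stabilizing controller making $G_{cl}$ NI exists if and only if (d) holds and there are $P,Z>0$, $F$ and $L$ satisfying \eqref{eq:RP}, \eqref{eq:SZ} and
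\begin{equation}\label{eq:coup}
\rho(ZP)\le1,\qquad\{(x,Px):ZPx=x\}=\mc N.
\end{equation}
If $\mc N=\{0\}$, then \eqref{eq:coup} reads $\rho(ZP)<1$. Otherwise it forces $\rho(ZP)=1$.
\end{corollary}

\subsection{Solution by Lyapunov equations}

Under A2 and A3, let $M=B_2(C_1B_2)^{-1}$, $W=D_{21}^{-1}C_2$ and
\begin{gather*}
A_u=(I-MC_1)A,\qquad B_u=(I-MC_1)B_1,\\
A_y=A-B_1W,\qquad Q_u=B_uM^T+MB_u^T,\\
Q_y=W^TC_1A_y+A_y^TC_1^TW.
\end{gather*}
Since $C_1A_u=0$, the matrix $A_u$ has at least $m$ zero eigenvalues. Its remaining eigenvalues, and those of $A_y$, are the invariant zeros of the two channels.

Let the rows of $T_u$ be a basis of the antistable left invariant subspace of $A_u$. Let the columns of $T_y$ be a basis of the antistable invariant subspace of $A_y$. Both come from real Schur decompositions. Write $T_uA_u=S_uT_u$ and $A_yT_y=T_yS_y$, and solve
\begin{align*}
S_uY_++Y_+S_u^T+T_uQ_uT_u^T&=0,\\
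X_+S_y+S_y^TX_++T_y^TQ_yT_y&=0.
\end{align*}
Finally, set
\[
\Pi=\begin{bmatrix}X_+&-T_y^TT_u^T\\-T_uT_y&Y_+\end{bmatrix},\quad
J=\begin{bmatrix}T_y^TC_1^T\\S_u^{-1}T_uB_u\end{bmatrix}.
\]
The matrix $Y_+$ appears in the state feedback designs of \cite{Mab15,DP19}, and $\Pi$ plays the role of a Pick matrix \cite{BGR90}.

\begin{corollary}\label{cor:lyap}
Assume A2 and A3, and that neither channel has an invariant zero on the imaginary axis. An admissible controller exists if and only if $\Pi>0$. The attainable dc gains are then exactly the symmetric matrices
\[
\Gamma>\Gamma_*:=J^T\Pi^{-1}J.
\]
Each is attained with an SNI closed loop by a controller of order $n$, which can be taken strictly proper under A4.
\end{corollary}

\begin{remark}
Let $\mu>0$, and consider all SNI uncertainties with $\Delta(\infty)\ge0$ and $\Delta(0)\le\mu I$. By the theorem of \cite{LP08} quoted in the introduction, an admissible controller tolerates all of them exactly when $\mu G_{cl}(0)<I$. Such a controller therefore exists if and only if (a)--(d) can be met with $\mu C_1YC_1^T<I$. In Corollary~\ref{cor:lyap} this becomes $\Pi>0$ and $\mu\Gamma_*<I$.
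\end{remark}

\section{Illustrative examples}

\subsection{The example of Dannatt and Petersen}

The plant in \cite{DP19} has $C_1=[1\ 0\ 0]$ and
\[
A=\begin{bmatrix}-1&0&0\\0&-1&1\\1&1&-1\end{bmatrix},\
B_1=\begin{bmatrix}1\\2\\1\end{bmatrix},\
B_2=\begin{bmatrix}1\\1\\1\end{bmatrix}.
\]
The design given there yields $G_{cl}(s)=1/s$. The vector $(-2,1,1)$ lies in $\ker B_2^T$, so \eqref{eq:a} requires $1+3Y_{11}=0$. This contradicts (c). Hence the plant has no admissible controller of any order.

\subsection{Strict coupling is not sufficient}

For $a\ne0$, the plant
\[
\dot x=ax+w+u,\qquad z=x,\qquad y=ax+w
\]
satisfies A1--A4. For any $P,Z>0$, the gains $F=-a-P$ and $L=-1-aZ$ give equality in \eqref{eq:RP} and \eqref{eq:SZ}. Both $\tilde A=-P$ and $\bar A=-a^2Z$ are Hurwitz, and $\rho(ZP)$ can be made arbitrarily small.

However, $\mc Z$ is spanned by $(1,-a,-a)$, and $H$ and $\ell_0$ vanish on it. Thus $\mc N$ is spanned by $(1,-a)$, and (c) requires $X=-a>0$. For $a>0$ there is no admissible controller.

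\subsection{A plant of relative degree two}

Consider a unit mass with stiffness $k\in\mathbb R$ and a sensor zero at $b\in\mathbb R$:
\begin{gather*}
\dot x_1=x_2,\qquad\dot x_2=-kx_1+w+u,\\
z=x_1,\qquad y=x_2-bx_1.
\end{gather*}
Here A2, A3 and A4 all fail. We have $\Omega=\{0\}$, and $\mc Z$ is parametrized by $(x_1,p_1,w)$, with $\delta\zeta=bx_1$ and
\begin{align*}
E\zeta&=(x_1,\ bx_1,\ p_1,\ 0),\\
H\zeta&=(bx_1,\ w-kx_1,\ 0,\ w-p_1).
\end{align*}
Rule \eqref{eq:sat} at $\omega=\infty$ puts $(0,1,0,1)$ in $\mc N$. For $b\ne0$ nothing more is added. For $b=0$, the rule at $\omega=0$ adds $(1,0,k,0)$ and the process stops. Condition (d) holds in both cases.

By (c), $X=\operatorname{diag}(X_1,1)$ and $Y=\operatorname{diag}(\Gamma,1)$ with $X_1>0$. Moreover $X_1\Gamma>1$ if $b\neq0$, and $X_1=k=1/\Gamma$ if $b=0$. Then $e_Y=0$ and $d_X=2b(k-X_1)|x_1|^2$. An internally stable SNI closed loop with dc gain $\Gamma$ therefore exists in exactly these cases:
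\begin{itemize}
\item $b<0$ and $\Gamma>0$, with a first-order controller;
\item $b=0$, $k>0$ and $\Gamma=1/k$, with a static controller;
\item $b>0$, $k>0$ and $\Gamma>1/k$, with a first-order controller.
\end{itemize}
In the last case one may take $u=-cy/(s+b)$ with $c=k-1/\Gamma$, which gives
\[
G_{cl}(s)=\frac{s+b}{s^3+bs^2+(k+c)s+b(k-c)}.
\]

\section{Conclusions}

For plants of the form \eqref{eq:plant}, we have characterized the existence of an internally stable, nondegenerate NI closed loop, together with its attainable dc gains. This covers the whole SNI problem, and the whole NI problem for strictly proper stabilizing controllers under A4. Internal stability is secured by prescribing the kernel of the coupling matrix. We have not characterized closed loops for which $\Phi$ is singular at every frequency, nor treated plants with feedthrough to $z$.

\section{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:storage}]
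\emph{Transposition.} The form \eqref{eq:kyp} for $(A^T,C^T,B^T,D^T)$ and $\Sigma^{-1}$, evaluated at $(\pi,w)$ with $\pi=-\Sigma\xi$, equals the original form at $(\xi,w)$. On the kernel, $A^T\pi+C^Tw=\Sigma(A\xi+Bw)$. There, $A\xi+Bw=\lambda\xi$ is equivalent to $A^T\pi+C^Tw=-\lambda\pi$. So $\Sigma$ is regular exactly when $\Sigma^{-1}$ is regular for the transposed realization.

\emph{Minimal realizations.} We use the positive real lemma in its spectral factor form \cite[Ch.~5]{AV73}. For a minimal realization it gives $\Sigma>0$ for which \eqref{eq:kyp} equals $|\hat C\xi+\hat Dw|^2$, where the spectral factor $\hat D+\hat C(sI-A)^{-1}B$ has constant rank in $\re s>0$. By hypothesis this rank is $m$, the size of $\Psi$. Hence the kernel contains no nonzero vector with $A\xi+Bw=\lambda\xi$ and $\re\lambda>0$.

By transposition, a second solution has this property for $\re\lambda<0$. The form is affine in $\Sigma$, so the kernel for the average of the two solutions is the intersection of their kernels. The average is regular.

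\emph{Adding uncontrollable modes.} Let
\[
A=\begin{bmatrix}A_a&A_{ab}\\0&A_b\end{bmatrix},\quad
B=\begin{bmatrix}B_a\\0\end{bmatrix},\quad
C=\begin{bmatrix}C_a&C_b\end{bmatrix}.
\]
Suppose $\Sigma_a$ is regular for $(A_a,B_a,C_a,D)$, and write its form as $|\hat C_a\xi_a+\hat Dw|^2$. Consider the equations
\begin{align*}
A_a^T\Sigma_{ab}+\Sigma_{ab}A_b+\hat C_a^T\hat C_b&=-\Sigma_aA_{ab},\\
B_a^T\Sigma_{ab}+\hat D^T\hat C_b&=C_b
\end{align*}
for $\Sigma_{ab}$ and $\hat C_b$. By regularity,
$\left[\begin{smallmatrix}A_a+\lambda I&B_a\\\hat C_a&\hat D\end{smallmatrix}\right]$
has full column rank at each eigenvalue $\lambda$ of $A_b$. We can therefore triangularize $A_b$, solve column by column, transform back and take real parts. For $t>0$ define $\Sigma_b$ by
\[
-\Sigma_bA_b-A_b^T\Sigma_b=\Sigma_{ab}^TA_{ab}+A_{ab}^T\Sigma_{ab}+\hat C_b^T\hat C_b+tI.
\]
Since $A_b$ is Hurwitz,
$\Sigma=\left[\begin{smallmatrix}\Sigma_a&\Sigma_{ab}\\\Sigma_{ab}^T&\Sigma_b\end{smallmatrix}\right]$
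is positive definite for large $t$. Its form is
\[
|\hat C_a\xi_a+\hat C_b\xi_b+\hat Dw|^2+t|\xi_b|^2.
\]
Kernel vectors have $\xi_b=0$, so $\Sigma$ is regular.

Finally, transpose the controllable part of the given realization. The result is a minimal realization with uncontrollable modes added, so it has a regular solution. Transpose back and add the original uncontrollable modes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
We may work over $\mathbb R$. Factor out $\mc K_U\cap\mc K_V$, which lies in the kernels of $Q$, $U$ and $V$. Then $Q$ is positive definite on $\mc W_0=\ker U\cap\ker V$.

Split the $Q$-orthogonal complement of $\mc W_0$ as $\mc W_1\oplus\mc W_2\oplus\mc W_3$, where $\ker U=\mc W_0\oplus\mc W_1$ and $\ker V=\mc W_0\oplus\mc W_2$. The restrictions of $Q$ to $\mc W_1$ and $\mc W_2$ have kernels $\mc K_U$ and $\mc K_V$.

Now $U$ is injective on $\mc W_2\oplus\mc W_3$ and $V$ is injective on $\mc W_1\oplus\mc W_3$. Hence $(U\theta)^T\Theta V\theta$ is an arbitrary bilinear function of $(\theta_2,\theta_3)$ and $(\theta_1,\theta_3)$. Choose it to cancel the $(1,2)$, $(1,3)$ and $(2,3)$ blocks of $Q$ and to make the $(3,3)$ block positive definite. The result is block diagonal and has the stated kernel.
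\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:enlarge}]
1) If $a\theta=(sa-b)f$, then $b\theta=(sa-b)(sf-\theta)\in\mc L$. If $(b-\lambda a)\theta=(sa-b)f$, then
\[
(sa-b)(f+\theta)=(s-\lambda)a\theta.
\]
When $\re\lambda\ne0$, setting $s=\lambda$ gives $f(\lambda)+\theta=0$. So for every $\lambda$, the finite poles of $(f+\theta)/(s-\lambda)$ are imaginary. Thus $a\theta\in\mc L$, and then $b\theta\in\mc L$.

2) The subspace $\mc L$ is real, so it is the kernel of a real matrix $T$ of full row rank. By 1), the map $Ta\theta\mapsto Tb\theta$, $\theta\in\mc K$, is well defined on $Ta\mc K$ and has no eigenvector. Extend it to a real square matrix $A_0$, and take a real $C_0$ with kernel $Ta\mc K$. Then $(C_0,A_0)$ is observable.

Output injection does not change $A_0$ on $Ta\mc K$. By pole placement we may thus assume that $\pm(QA_0+A_0^TQ)=I$ for some $Q>0$. The form
\[
h(\theta)=\pm2\re(Ta\theta)^*QTb\theta
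\]
then equals $|Ta\theta|^2$ on $\mc K$. The subspace $\{\theta\in\mc K:Ta\theta=0\}$ is annihilated by $Tb$, so it lies in the kernels of both $d$ and $h$. Modulo this subspace, $h$ is positive definite on $\ker d$. Hence $d+\epsilon h\ge0$ for small $\epsilon>0$. Take $\Xi=\epsilon T^TQT$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lmi}]
On $\mc U$, the variables $q\in\ker B_2^T$ and $w$ are free, and
\[
e_Y=-q^*(AY+YA^T)q+2\re q^*(B_1+AYC_1^T)w.
\]
This gives \eqref{eq:a}. Expanding $d_X$ gives \eqref{eq:b}.

By Schur complements, \eqref{eq:RP} and \eqref{eq:SZ} say that the forms
\begin{gather*}
2\re(C_1^Tw-Px)^*(x'+B_2Fx),\\
2\re\big[w^*C_1x'-x^*X(x'+Ly)\big]
\end{gather*}
are nonnegative in $(x,w)$, where $y=C_2x+D_{21}w$. The first equals $e_Y(Px,w)$ when $B_2^T(C_1^Tw-Px)=0$. The second equals $d_X(x,w)$ when $y=0$. This proves one direction. Both forms equal the positive definite form $w^*Rw$ when $x=0$, so Lemma~\ref{lem:proj} supplies $F$ and $L$ for the other direction.
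\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Suppose $(x,w)\in\mc V$ is nonzero and $x'=j\omega x$. By \eqref{eq:blind}, $(j\omega I-A_c)(x,0)=B_cw$. Hence $w\ne0$ and $\alpha=w^*\Phi(\omega)w$.

Suppose $(p,w)\in\mc U$ is nonzero and $p'=j\omega p$. By \eqref{eq:blind}, $(A_c^T+j\omega I)(q,0)=j\omega C_c^Tw$. Hence $w\neq0$ and $B_1^Tq=-j\omega G_{cl}(j\omega)^*w$, so $\beta=w^*\Phi(\omega)w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Closed-loop identities.} Take any controller and any $\Sigma>0$ of the size of $A_c$. Let $X$ and $Y$ be the leading $n\times n$ blocks of $\Sigma$ and $\Sigma^{-1}$. Put $\xi'=A_c\xi+B_cw$ and
\[
\mc D(\xi,w)=2\re(C_c^Tw-\Sigma\xi)^*\xi'.
\]
This is the form \eqref{eq:kyp} for the realization $(A_c,B_c,C_cA_c,C_cB_c)$ of $sG_{cl}(s)$. Its kernel is given by
\begin{equation}\label{eq:ker}
\begin{aligned}
\Sigma\xi'&=A_c^T(C_c^Tw-\Sigma\xi),\\
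C_c\xi'&=-B_c^T(C_c^Tw-\Sigma\xi).
\end{aligned}
\end{equation}
Define injective lifts of $\mc U$ and $\mc V$ by
\[
\iota_U(p,w)=(\Sigma^{-1}(p,0),w),\quad\iota_V(x,w)=((x,0),w).
\]
By \eqref{eq:blind}, $\mc D\circ\iota_U=e_Y$ and $\mc D\circ\iota_V=d_X$. Also, by \eqref{eq:blind} and \eqref{eq:ker},
\begin{equation}\label{eq:lift}
\begin{aligned}
\xi'&=(x',0)&&\text{at }\iota_V(x,w),\\
\xi'&=\Sigma^{-1}(p',0)&&\text{at }\iota_U(p,w)\in\ker\mc D.
\end{aligned}
\end{equation}

Let $g(x,p)=\Sigma(x,0)-(p,0)$. The form of $\mc C(X,Y)$ is $g^*\Sigma^{-1}g$. Thus $\mc C(X,Y)\ge0$, with kernel $\ker g$. For $\zeta=(x,p,w)\in\mc Z$, equations \eqref{eq:blind} and \eqref{eq:ker} show that $\iota_V(x,w)\in\ker\mc D$ if and only if
\begin{equation}\label{eq:g}
g(H\zeta)=-A_c^Tg(E\zeta),\qquad\delta\zeta=B_c^Tg(E\zeta).
\end{equation}

Now let $A_c$ be Hurwitz. Then
\begin{equation}\label{eq:freq}
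\xi'=j\omega\xi\quad\Longrightarrow\quad\mc D(\xi,w)=w^*\Phi(\omega)w.
\end{equation}
If also $\mc D\ge0$, then $(\Sigma^{-1}C_c^Tw,w)$ lies in $\ker\mc D$, because $\mc D$ vanishes there. At this point $\xi'=0$ by \eqref{eq:ker}, so
\begin{equation}\label{eq:dc}
G_{cl}(0)=C_1YC_1^T.
\end{equation}

\emph{Sufficiency, step 1: the controller.} Assume (a)--(d) and let $\nu=\dim\mc N$. Condition (c) implies $Y>0$, and that $X-Y^{-1}\ge0$ has rank $n-\nu$. Write $X-Y^{-1}=SS^T$ with $S$ of size $n\times(n-\nu)$, and take
\[
\Sigma=\begin{bmatrix}X&S\\S^T&I\end{bmatrix}>0.
\]
The leading block of $\Sigma^{-1}$ is $Y$, and $\ker g=\mc N$. By \eqref{eq:key},
\[
\mc G=\{\zeta\in\mc Z:E\zeta\in\mc N,\ d_X(x,w)=e_Y(p,w)=0\}.
\]
So $\mc G$ is a subspace, and $H\mc G\subset\mc N$ by saturation.

The vectors $\zeta_1,\dots,\zeta_\nu$ used to construct $\mc N$ lie in $\mc G$, again by \eqref{eq:key}. They are independent. Indeed, $E$ and $H$ both map $\zeta_1,\dots,\zeta_{i-1}$ into the subspace reached before step $i$, but they do not both map $\zeta_i$ into it. Hence
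\begin{equation}\label{eq:dim}
\dim\mc G\ge\dim\mc N.
\end{equation}

Write $\xi=(x,x_k)$, $\Sigma\xi=(p,p_k)$, $y=C_2x+D_{21}w$ and $v=B_2^Tq$. Then
\[
\mc D=\mc D_0+2\re\begin{bmatrix}-p_k\\v\end{bmatrix}^*
\begin{bmatrix}A_k&B_k\\C_k&D_k\end{bmatrix}
\begin{bmatrix}x_k\\y\end{bmatrix},
\]
where $\mc D_0=2\re q^*x'$. The maps $U=(-p_k,v)$ and $V=(x_k,y)$ have kernels $\iota_U\mc U$ and $\iota_V\mc V$. By (a) and (b), $\mc D_0$ is nonnegative on these, with kernels
\[
\mc K_U=\iota_U(\ker e_Y),\qquad\mc K_V=\iota_V(\ker d_X).
\]
The intersection $\mc K_0=\mc K_U\cap\mc K_V$ consists of the vectors $\iota_V(x,w)=\iota_U(p,w)$ with $\zeta\in\mc G$. For such $\zeta$ we have $g(E\zeta)=g(H\zeta)=0$, and $\delta\zeta=0$ by (d). So \eqref{eq:g} gives $\mc K_0\subset\ker\mc D$ for every choice of controller matrices, including zero. Lemma~\ref{lem:proj} now yields a controller of order $n-\nu$ with
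\begin{equation}\label{eq:D}
\mc D\ge0,\qquad\ker\mc D=\mc K_U+\mc K_V.
\end{equation}

\emph{Step 2: under A4, \eqref{eq:D} can be achieved with $D_k=0$.} If $\zeta\in\mc G$ and $E\zeta=0$, then $0=\ell_\infty(\zeta)=2w^*Rw$, so $\zeta=0$. By \eqref{eq:dim}, $E$ maps $\mc G$ bijectively onto $\mc N$. Therefore
\[
\{x_k=0,\ p_k=0\}=\mc K_0\oplus\{\xi=0\}.
\]
On the second summand $\mc D_0=w^*Rw$. So $\mc D_0$ is nonnegative on the whole sum, with kernel $\mc K_0$. Set $D_k=0$ and apply Lemma~\ref{lem:proj} three times.
\begin{itemize}
\item On $\{x_k=0\}$ we have $\mc D=\mc D_0-2\re p_k^*B_ky$. Choose $B_k$ to make this nonnegative with kernel $\mc K_V$.
\item On $\{p_k=0\}$ we have $\mc D=\mc D_0+2\re v^*C_kx_k$. Choose $C_k$ to make this nonnegative with kernel $\mc K_U$.
\item On the whole space, the remaining free term is $-2\re p_k^*A_kx_k$. Choose $A_k$ to obtain \eqref{eq:D}.
\end{itemize}
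Each time the two kernels meet in $\mc K_0$, so the lemma applies.

\emph{Step 3: stability and strictness.} Let $\theta=(\xi,w)\in\ker\mc D$ satisfy $\xi'=j\omega\xi$ with $\omega\in\mathbb R$. We claim that $\theta=0$ if $\omega\notin\Omega$ or $w=0$.

By \eqref{eq:D}, $\theta=\iota_U(p,w_1)-\iota_V(x,w_2)$ with $(p,w_1)\in\ker e_Y$ and $(x,w_2)\in\ker d_X$. Form $p'$ with $w_1$ and $x'$ with $w_2$. By \eqref{eq:lift}, the equation $\xi'=j\omega\xi$ says that
\[
r:=(x'-j\omega x,\ p'-j\omega p)\in\ker g=\mc N.
\]

First let $\omega\notin\Omega$. A vector in $\ker d_X$ with $x'=j\omega x$ has $\alpha=d_X=0$, and so is zero. The same holds for a vector in $\ker e_Y$ with $p'=j\omega p$. Hence $H_\omega:\mc G\to\mc N$ is injective, and by \eqref{eq:dim} it is onto. Choose $\zeta_0=(x_0,p_0,w_0)\in\mc G$ with $H_\omega\zeta_0=r$. The differences $(x,w_2)-(x_0,w_0)$ and $(p,w_1)-(p_0,w_0)$ are vectors of the two kinds just considered, so they vanish. Thus $\theta=\iota_U(p_0,w_0)-\iota_V(x_0,w_0)=0$.

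Next let $\omega\in\Omega$ and $w=0$. Then $w_1=w_2$, so $\zeta=(x,p,w_1)\in\mc Z$ and $H_\omega\zeta=r\in\mc N$. By \eqref{eq:key}, $\ell_\omega(\zeta)=0$. Saturation gives $E\zeta\in\mc N$, and $\xi=-g(E\zeta)=0$. This proves the claim.

If $A_c\xi=\lambda\xi$ with $\xi\ne0$, then $0\le\mc D(\xi,0)=-2\re\lambda\;\xi^*\Sigma\xi$. The claim excludes $\re\lambda=0$, so $A_c$ is Hurwitz. By \eqref{eq:freq}, $\Phi\ge0$, and the claim gives $\Phi(\omega)>0$ for $\omega\notin\Omega$. As $\Omega$ is finite, the controller is admissible. Its dc gain is $\Gamma$ by \eqref{eq:dc}.

\emph{Necessity, step 1: the matrices.} Take an admissible controller of any order with dc gain $\Gamma$. By Lemma~\ref{lem:crit}, $\Omega$ is finite. Lemma~\ref{lem:storage}, applied to $sG_{cl}(s)$, gives a regular $\Sigma$. Its blocks $X,Y$ satisfy $d_X\ge0$, $e_Y\ge0$ and \eqref{eq:dc}. The kernel of $\mc C(X,Y)$ may be too large, so we enlarge $X$ and $Y$.

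Apply Lemma~\ref{lem:enlarge} to $d_X$ with $(a,b)=(x,x')$ and the minus sign, and to $e_Y$ with $(a,b)=(p,p')$ and the plus sign. The injectivity hypothesis follows from \eqref{eq:lift} and regularity. We obtain subspaces $\mc L_X,\mc L_Y$ and matrices $\Xi_X,\Xi_Y\ge0$ with these kernels, such that
\[
\tilde X=X+\Xi_X,\qquad\tilde Y=Y+\Xi_Y
\]
satisfy (a) and (b). The vector $(C_1^Tw,w)$ lies in $\ker e_Y$ and has $p'=0$. Hence $C_1^Tw\in\mc L_Y$ for all $w$, and $C_1\tilde YC_1^T=\Gamma$. Moreover $\mc C(\tilde X,\tilde Y)\ge0$, with kernel
\[
\mc M=\ker g\cap(\mc L_X\times\mc L_Y).
\]
It remains to prove that $\mc M=\mc N$ and that $\delta$ vanishes on $\mc G$.

\emph{Step 2: $\mc N\subset\mc M$, and (d).} Let $\omega\in\Omega\cup\{\infty\}$, $H_\omega\zeta\in\mc M$ and $\ell_\omega(\zeta)=0$. By \eqref{eq:key}, $d_X(x,w)=e_Y(p,w)=0$, so \eqref{eq:g} holds.

If $\omega=\infty$, then $g(E\zeta)=0$ by assumption. If $\omega$ is finite, then $g(H\zeta)=j\omega g(E\zeta)$, so $(A_c^T+j\omega I)g(E\zeta)=0$. Since $A_c$ is Hurwitz, again $g(E\zeta)=0$. In both cases \eqref{eq:g} gives $g(H\zeta)=0$ and $\delta\zeta=0$.

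Part 1) of Lemma~\ref{lem:enlarge} gives $E\zeta,H\zeta\in\mc L_X\times\mc L_Y$. Thus $\mc M$ is saturated and contains $\mc N$. The case $\omega=\infty$ then shows that $\delta$ vanishes on $\mc G$.

\emph{Step 3: $\mc M\subset\mc N$.} Let $(x_0,p_0)\in\mc M$. There are rational functions $(x(s),w_2(s))$ and $(p(s),w_1(s))$, with values in $\ker d_X$ and $\ker e_Y$ and with imaginary finite poles, such that
\[
sx(s)-x'(s)=x_0,\qquad sp(s)-p'(s)=p_0.
\]
Here the primes keep their algebraic meaning. The two lifts lie in $\ker\mc D$. By \eqref{eq:lift}, $s\xi-\xi'$ equals $(x_0,0)$ for the first and $\Sigma^{-1}(p_0,0)$ for the second. These vectors agree, because $g(x_0,p_0)=0$. By regularity the lifts coincide for $\re s\neq0$, and so $w_1=w_2$.

Consequently $\zeta(s)=(x(s),p(s),w_1(s))$ takes values in the subspace
\[
\mc Z_0=\{\zeta\in\mc Z:d_X(x,w)=e_Y(p,w)=0\},
\]
and $(sE-H)\zeta(s)=(x_0,p_0)$. Expand it as a finite sum
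\[
\zeta(s)=\sum_\omega\sum_{i\ge1}\frac{\zeta_{\omega,i}}{(s-j\omega)^i}+\sum_{i\ge0}\zeta_{\infty,i}s^i
\]
with coefficients in $\mc Z_0$. Comparing coefficients gives
\begin{gather}
H_\omega\zeta_{\omega,i}=E\zeta_{\omega,i+1},\qquad H_\infty\zeta_{\infty,i}=H\zeta_{\infty,i+1},\label{eq:chain}\\
(x_0,p_0)=\sum_\omega E\zeta_{\omega,1}-H\zeta_{\infty,0}.\label{eq:const}
\end{gather}
At a pole $j\omega$, the leading coefficient is a nonzero element of $\mc Z_0\cap\ker H_\omega$. It has $\alpha=\beta=0$, so $\omega\in\Omega$.

Since $\mc N\subset\ker g$, \eqref{eq:key} shows that any $\zeta\in\mc Z_0$ with $H_\omega\zeta\in\mc N$ has $\ell_\omega(\zeta)=0$. Using saturation, downward induction on $i$ in \eqref{eq:chain} shows that $E$ and $H$ map every coefficient into $\mc N$. By \eqref{eq:const}, $(x_0,p_0)\in\mc N$. Thus $\tilde X,\tilde Y$ satisfy (c).
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:sni} and~\ref{cor:ric}]
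The first follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:crit}.

For the second, $D_k=0$ gives $\Phi(\omega)\to R>0$ as $\omega\to\infty$, so nondegeneracy is automatic. Condition (c) forces $X,Y>0$. With $P=Y^{-1}$ and $Z=X^{-1}$, it is equivalent to \eqref{eq:coup} by a Schur complement. Now apply Lemma~\ref{lem:lmi} and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lyap}]
On $\mc V$ we have $w=-Wx$ and $x'=A_yx$. On $\mc U$ we have $w=M^Tp$ and $p'=-A_u^Tp$. Hence $\Omega=\{0\}$, and $E$ is injective on $\mc Z$.

If $H\zeta=0$, then $x=0$ and $w=0$. Also $p\in\ker A_u^T=\operatorname{im}C_1^T$, so $p=C_1^TM^Tp=C_1^Tw=0$. Thus $\{0\}$ is saturated, $\mc G=\{0\}$, and (d) holds.

The columns of $(I-MC_1)^T$ span $\ker B_2^T$. Conditions (a)--(c) therefore become $\mc C(X,Y)>0$ and
\begin{gather}
A_uYC_1^T+B_u=0,\label{eq:r0}\\
A_uY+YA_u^T+Q_u\le0,\label{eq:r1}\\
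XA_y+A_y^TX+Q_y\le0.\label{eq:r2}
\end{gather}
Suppose these hold with $C_1YC_1^T=\Gamma$. As $S_u$ and $S_y$ are antistable, $T_uYT_u^T\le Y_+$ and $T_y^TXT_y\le X_+$. Also $T_uYC_1^T=-S_u^{-1}T_uB_u$. Compress $\mc C(X,Y)$ by the injective matrix $\operatorname{diag}(T_y,[T_u^T\ C_1^T])$ and use these relations to get
\begin{equation}\label{eq:pick}
\begin{bmatrix}\Pi&-J\\-J^T&\Gamma\end{bmatrix}>0.
\end{equation}
This is equivalent to $\Pi>0$ and $\Gamma>\Gamma_*$.

Conversely, assume \eqref{eq:pick}. Let $\hat T_u,\hat S_u,\hat T_y,\hat S_y$ be the stable counterparts of $T_u,S_u,T_y,S_y$. The rows of $T_u$, $C_1$ and $\hat T_u$ together form a basis, as do the columns of $T_y$ and $\hat T_y$. We may therefore define symmetric $Y$ and $X$ by
\begin{align*}
T_uYT_u^T&=Y_+-\epsilon Y_1,&T_y^TXT_y&=X_+-\epsilon X_1,\\
\hat T_uY\hat T_u^T&=tY_2,&\hat T_y^TX\hat T_y&=tX_2,\\
T_uY\hat T_u^T&=0,&T_y^TX\hat T_y&=0,\\
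T_uYC_1^T&=-S_u^{-1}T_uB_u,&\hat T_uYC_1^T&=-\hat S_u^{-1}\hat T_uB_u,
\end{align*}
and $C_1YC_1^T=\Gamma$. Here $X_i,Y_i>0$ solve
\begin{align*}
S_uY_1+Y_1S_u^T&=I,&\hat S_uY_2+Y_2\hat S_u^T&=-I,\\
X_1S_y+S_y^TX_1&=I,&X_2\hat S_y+\hat S_y^TX_2&=-I.
\end{align*}
Since $C_1A_u=0$ and $C_1B_u=0$, equation \eqref{eq:r0} holds, and the left side of \eqref{eq:r1} annihilates $C_1^T$. In the chosen bases, the rest of \eqref{eq:r1} and the whole of \eqref{eq:r2} have the shape
\[
\begin{bmatrix}-\epsilon I&*\\ *&-tI+*\end{bmatrix},
\]
with starred entries independent of $t$.

Fix $\epsilon>0$ so small that \eqref{eq:pick} remains true with $X_+-\epsilon X_1$ and $Y_+-\epsilon Y_1$ in place of $X_+$ and $Y_+$. That matrix is a principal block of $\mc C(X,Y)$ in the chosen bases, and $t$ enters only the complementary block, as $t\operatorname{diag}(X_2,Y_2)$. For large $t$ we thus have \eqref{eq:r1}, \eqref{eq:r2} and $\mc C(X,Y)>0$. Theorem~\ref{thm:main} completes the proof.
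\end{proof}

\begin{thebibliography}{99}
\bibitem{LP08} A. Lanzon and I. R. Petersen, ``Stability robustness of a feedback interconnection of systems with negative imaginary frequency response,'' \emph{IEEE Trans. Autom. Control}, vol. 53, pp. 1042--1046, 2008.
\bibitem{PL10} I. R. Petersen and A. Lanzon, ``Feedback control of negative-imaginary systems,'' \emph{IEEE Control Syst. Mag.}, vol. 30, no. 5, 2010.
\bibitem{KZL} S. Z. Khong, D. Zhao and A. Lanzon, ``Converse negative imaginary theorems,'' arXiv:2306.02016.
\bibitem{Mab15} M. Mabrok, A. G. Kallapur, I. R. Petersen and A. Lanzon, ``A generalized negative imaginary lemma and Riccati-based static state-feedback negative imaginary synthesis,'' \emph{Syst. Control Lett.}, vol. 77, pp. 63--68, 2015.
\bibitem{DPL20} J. Dannatt, I. R. Petersen and A. Lanzon, ``Strictly negative imaginary state feedback control with a prescribed degree of stability,'' \emph{Automatica}, vol. 119, 109079, 2020.
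\bibitem{SPV} K. Shi, I. R. Petersen and I. G. Vladimirov, ``Necessary and sufficient conditions for state feedback equivalence to negative imaginary systems,'' arXiv:2109.11273.
\bibitem{DP23} J. Dannatt and I. R. Petersen, ``Strictly negative imaginary state feedback control for relative degree two systems,'' arXiv:2304.01687.
\bibitem{Song10} Z. Song, A. Lanzon, S. Patra and I. R. Petersen, ``Towards controller synthesis for systems with negative imaginary frequency response,'' \emph{IEEE Trans. Autom. Control}, vol. 55, pp. 1506--1511, 2010.
\bibitem{XLP16} J. Xiong, J. Lam and I. R. Petersen, ``Output feedback negative imaginary synthesis under structural constraints,'' \emph{Automatica}, vol. 71, pp. 222--228, 2016.
\bibitem{SL19} G. Salcan-Reyes and A. Lanzon, ``Negative imaginary synthesis via dynamic output feedback and static state feedback: A Riccati approach,'' \emph{Automatica}, vol. 104, 2019.
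\bibitem{SLP18} G. Salcan-Reyes, A. Lanzon and I. R. Petersen, ``Controller synthesis to render a closed loop transfer function strongly strictly negative imaginary,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, pp. 2988--2993.
\bibitem{KBL19} S. Kurawa, P. Bhowmick and A. Lanzon, ``Dynamic output feedback controller synthesis using an LMI-based $\alpha$-strictly negative imaginary framework,'' in \emph{Proc. Mediterranean Conf. Control and Automation}, 2019.
\bibitem{DP19} J. Dannatt and I. R. Petersen, ``Output feedback controller synthesis for negative imaginary systems,'' in \emph{Proc. Asian Control Conf.}, 2019, pp. 313--318; arXiv:1903.11711.
\bibitem{GA94} P. Gahinet and P. Apkarian, ``A linear matrix inequality approach to $H_\infty$ control,'' \emph{Int. J. Robust Nonlinear Control}, vol. 4, 1994.
\bibitem{IS94} T. Iwasaki and R. E. Skelton, ``All controllers for the general $H_\infty$ control problem: LMI existence conditions and state space formulas,'' \emph{Automatica}, vol. 30, 1994.
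\bibitem{Sch92} C. Scherer, ``$H_\infty$-optimization without assumptions on finite or infinite zeros,'' \emph{SIAM J. Control Optim.}, vol. 30, 1992.
\bibitem{Mei24} T. J. Meijer, T. Holicki, S. van den Eijnden, C. W. Scherer and W. P. M. H. Heemels, ``The non-strict projection lemma,'' \emph{IEEE Trans. Autom. Control}, vol. 69, 2024.
\bibitem{WES19} H. Waki, Y. Ebihara and N. Sebe, ``Reduction of SISO H-infinity output feedback control problem,'' arXiv:1911.08604.
\bibitem{Hau80} M. L. J. Hautus, ``$(A,B)$-invariant and stabilizability subspaces, a frequency domain description,'' \emph{Automatica}, vol. 16, 1980.
\bibitem{FP02} A. Ferrante and L. Pandolfi, ``On the solvability of the positive real lemma equations,'' \emph{Syst. Control Lett.}, vol. 47, 2002.
\bibitem{BGR90} J. A. Ball, I. Gohberg and L. Rodman, \emph{Interpolation of Rational Matrix Functions}. Birkh\"auser, 1990.
\bibitem{AV73} B. D. O. Anderson and S. Vongpanitlerd, \emph{Network Analysis and Synthesis}. Prentice-Hall, 1973.
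\end{thebibliography}

\end{document}
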